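# When Does Leave-One-Out Cross-Validation Find the Exactly Optimal $k$ for $k$-NN Regression?

Claude

*Autonomous unpublished manuscript*

## Abstract

The leave-one-out cross-validation (LOOCV) score of $k$-nearest neighbours ($k$-NN) regression equals the generalised cross-validation (GCV) score of $(k+1)$-NN regression. The two criteria therefore select numbers of neighbours that differ by one, and we ask which is right. For smooth problems on the $d$-dimensional torus, we show that LOOCV returns the risk-minimising integer, with probability tending to one along almost all sample sizes, if and only if $d\ge13$. GCV does so in no dimension. For $d\le11$, the error in the selected $k$ has order $n^{(12-d)/(3d+12)}$. We derive its limit law, which is Chernoff's distribution except possibly for $d=3$ and $d=6$. Finally, a selector built from the training errors of $2$-NN and $3$-NN regression finds the optimal integer whenever $d\ge5$, and no selector can do this for all problems when $d\le4$.

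## 1 Introduction

In $k$-nearest neighbours ($k$-NN) regression (Stone, 1977), a prediction is the average of the outputs attached to the $k$ training inputs closest to the query. A small $k$ gives a large variance and a large $k$ gives a large bias. The best compromise depends on the sample size $n$ and on the unknown distribution (Györfi et al., 2002, Chapter 6). Unlike a bandwidth, $k$ is an integer, so a data-driven choice has a chance of being exactly right.

A common choice is the minimiser of the leave-one-out cross-validation (LOOCV) score. Kanagawa (2024) showed that, in the absence of ties, this score is $(k+1)^2/k^2$ times the training error of $(k+1)$-NN regression. The smoothing matrix of $(k+1)$-NN regression has trace $n/(k+1)$, so this product is its generalised cross-validation (GCV) score (Craven and Wahba, 1979). Thus LOOCV and GCV minimise the same list of numbers, and report answers that differ by one. *Is either answer the optimal integer?*

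Existing theory does not settle this. Li (1984, 1987) proved consistency and first-order optimality of cross-validated nearest neighbour estimates, and Ouyang et al. (2006) studied the cross-validated $k$ for kernel-weighted versions. Azadkia (2019) bounded the loss in mean square error by $O(\sqrt{\log n/n})$ for fixed inputs. In our setting, a bound of that size can separate neighbouring integers only in dimension $d>20$, and it cannot show that LOOCV fails.

Finer results exist for other estimators. For a smooth kernel in one dimension, the cross-validated bandwidth has a Gaussian relative error of order $n^{-1/10}$ (Härdle et al., 1988). Closest to our analysis, Maillard (2021) approximated the hold-out and incomplete $V$-fold criteria for trigonometric density estimators by a convex function plus a time-changed Brownian motion.

We answer the question for smooth problems on the $d$-dimensional torus. *LOOCV finds the optimal integer if and only if $d\ge13$, and GCV never does* (Corollary 1 in Section 3). For $d\le11$, the selected $k$ obeys cube-root asymptotics (Chernoff, 1964; Kim and Pollard, 1990), and we obtain its limit law (Theorem 1). In one dimension, its relative error has order $n^{-1/15}$. The threshold $13$ is a limitation of LOOCV, because *the optimal integer can be found if and only if $d\ge5$* (Theorems 2 and 3 in Section 4). We know of no earlier limit law for the cross-validated $k$ of ordinary $k$-NN regression, and of no earlier threshold for exact recovery.

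Section 2 fixes the setting and Section 3 analyses LOOCV. Section 4 constructs a more accurate selector and proves a lower bound. Section 5 discusses the assumptions, and Section 6 concludes.

## 2 $k$-NN Regression and LOOCV

The input space is the torus $\mathcal X=\mathbb R^d/\mathbb Z^d$, with the distance $|x-x'|$ induced by the Euclidean norm. The training data are $D_n=\{(x_1,y_1),\dots,(x_n,y_n)\}$, with real outputs $y_i=f(x_i)+\varepsilon_i$.

**Assumption 1 (Smoothness).** *The inputs are i.i.d. from a law $\mu$ with a positive $C^\infty$ density $p$. The function $f$ is $C^\infty$ and not constant. The noise variables are i.i.d. and independent of the inputs, with mean zero, variance $\sigma^2>0$ and finite moments of all orders.*

This assumption is in force throughout. It implies that ties in distance have probability zero. Constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on the distribution and on parameters declared to be fixed.

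### 2.1 $k$-NN Regression

Let $\hat f_{k,D_n}(x)$ be the mean output of the $k$ training inputs nearest to $x$. For an independent test pair $(x,y)$, define the risk
$$
R_n(k):=\mathbb E\big(\hat f_{k,D_n}(x)-y\big)^2,\qquad 1\le k\le n,
$$
and let $k_n^*$ be its smallest minimiser. A *selector* is a sequence of integer-valued statistics $k_n=k_n(D_n)$. We call it *exact* if
$$
\frac1N\sum_{n\le N}\mathbb P(k_n\ne k_n^*)\to0 .
$$
Equivalently, $\mathbb P(k_n=k_n^*)\to1$ along a set of sample sizes of density one. Averaging over $n$ discards the rare sample sizes at which two consecutive values of $k$ nearly tie.

Let $\omega$ be the volume of the unit ball of $\mathbb R^d$, and put
$$
\alpha:=\frac4d,\qquad \beta:=\frac{1}{4(d+2)^2\omega^{\alpha}}\int p^{-3-\alpha}\big(\operatorname{div}(p^2\nabla f)\big)^2dx .
$$
We have $\beta>0$, since otherwise integration by parts gives $\int p^2|\nabla f|^2=0$. Three scales will appear:
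$$
K=K_n:=\Big(\frac{\sigma^2n^\alpha}{\alpha\beta}\Big)^{1/(1+\alpha)},\qquad h:=\Big(\frac Kn\Big)^{1/d},\qquad w:=\Big(\frac{K^4}{n}\Big)^{1/3}. \tag{1}
$$
They will be the sizes of $k_n^*$, of the neighbourhood radius, and of the error of LOOCV. They satisfy
$$
K\asymp n^{4/(d+4)},\qquad Kh^4=\frac{\sigma^2}{\alpha\beta},\qquad w=Kh^{d/3}\asymp n^{(12-d)/(3d+12)}. \tag{2}
$$
We write $\mathcal E(k):=1/k+(k/n)^\alpha$, so that $\mathcal E(k)\ge c/K$ for all $k$. For a fixed $A>1$, let $I_A$ be the set of integers in $[K/A,AK]$.

### 2.2 Leave-One-Out Cross-Validation (LOOCV)

Let $i(j)$ be the index of the $j$-th nearest neighbour of $x_i$ among the other inputs, and define ranks by $r(i,i(j)):=j$. The LOOCV score is
$$
\mathrm{LOOCV}(k):=\frac1n\sum_{i=1}^n\Big(\frac1k\sum_{j\le k}y_{i(j)}-y_i\Big)^2
=\Big(\frac{k+1}{k}\Big)^2\frac1n\sum_{i=1}^n\big(\hat f_{k+1,D_n}(x_i)-y_i\big)^2. \tag{3}
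$$
The second equality is Corollary 1 of Kanagawa (2024). The score has mean $R_{n-1}(k)$. Let $\hat k_n$ be its smallest minimiser over $1\le k\le n-1$. Then GCV selects $\hat k_n+1$.

Let $P_k$ be the matrix with zero diagonal and off-diagonal entries $1\{r(i,i')\le k\}$, and let $W_k:=P_k/k$. Put
$$
b_k(i):=\frac1k\sum_{j\le k}\big(f(x_{i(j)})-f(x_i)\big),\qquad S_k:=\varepsilon^\top P_k\varepsilon .
$$
Expanding $n\,\mathrm{LOOCV}(k)=\|\varepsilon-W_k\varepsilon-b_k\|^2$ gives
$$
\mathrm{LOOCV}(k)=\frac{\|\varepsilon\|^2}{n}-\sigma^2+R_{n-1}(k)-\frac{2S_k}{nk}+T_1(k)+T_2(k)+T_3(k), \tag{4}
$$
where
$$
T_1(k):=\frac{\|W_k\varepsilon\|^2}{n}-\frac{\sigma^2}{k},\qquad
T_2(k):=\frac2n b_k^\top(W_k-I)\varepsilon,\qquad
T_3(k):=\frac{\|b_k\|^2-\mathbb E\|b_k\|^2}{n}.
$$

## 3 Accuracy of LOOCV for $k$-NN Regression

The analysis rests on one observation: *each increase of $k$ adds $n$ new products $\varepsilon_i\varepsilon_{i(k)}$ to $S_k$, so the LOOCV curve is as rough as a random walk.* Over $\Delta$ steps from the optimum, this walk moves the score by about $\sqrt\Delta/(\sqrt nK)$, while the risk rises by about $\Delta^2/K^3$. The two effects balance at $\Delta=w$, and $w\to0$ precisely when $d\ge13$. The rest of the section makes this argument rigorous.

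### 3.1 The Risk Curve

For $u\in(0,1]$, let $B(x,u)$ be the ball with centre $x$ and $\mu$-mass $u$. Its radius is of order $u^{1/d}$. Let $F(x,z)$ be the mass of the ball with centre $x$ and radius $|x-z|$. Define
$$
\bar b(x,u):=\frac1u\int_{B(x,u)}(f-f(x))\,d\mu,\qquad G(u):=\int\bar b(x,u)^2d\mu(x),
$$
$$
H(u):=\int\frac1u\int_{B(x,u)}(f-f(x))^2\,d\mu\,d\mu(x).
$$
The leading terms of the risk are classical (Mack, 1981). We need an expansion fine enough to distinguish consecutive integers. Put
$$
M_q(k,m):=\frac{\Gamma(k+1+2q/d)\,\Gamma(m+1)}{\Gamma(k+1)\,\Gamma(m+1+2q/d)} .
$$

**Lemma 1.** *Fix an integer $Q\ge2$. There are constants $G_q,H_q$, with $G_1=0$ and $G_2=\beta$, such that*
$$
\tilde R_m(k):=\sigma^2\Big(1+\frac1k\Big)+\sum_{q=1}^Q\Big\{\Big(1-\frac1k\Big)G_q+\frac{H_q}{k}\Big\}M_q(k,m) \tag{5}
$$
*satisfies $R_m(k)=\tilde R_m(k)+O((k/m)^{2(Q+1)/d})$ uniformly in $1\le k\le m$. Neither $G_q,H_q$ nor the remainder depends on the noise law. Moreover, $G(u)\asymp u^\alpha$ and $R_n(k)-\sigma^2\asymp\mathcal E(k)$.*

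*Proof.* For fixed $x$, the variables $F(x,x_1),\dots,F(x,x_m)$ are i.i.d. uniform. Let $U$ be the $(k+1)$-th smallest, with $U=1$ if $k=m$. Then $\mathbb EU^{2q/d}=M_q(k,m)\asymp(k/m)^{2q/d}$. Given $U$, the $k$ nearest inputs, in random order, are i.i.d. from $\mu$ conditioned on $B(x,U)$. Hence
$$
R_m(k)=\sigma^2\Big(1+\frac1k\Big)+\Big(1-\frac1k\Big)\mathbb EG(U)+\frac1k\mathbb EH(U). \tag{6}
$$

A ball with centre $x$ and radius $s<1/2$ has mass $u$ given by
$$
u^{1/d}=s\Big(\int_{|z|\le1}p(x+sz)\,dz\Big)^{1/d}.
$$
The right side is smooth in $(x,s)$ and odd in $s$, with positive derivative at $s=0$. The $\mu$-average of a smooth function over the ball is smooth and even in $s$. By the inverse function theorem and compactness, $G$ and $H$ are smooth even functions of $u^{1/d}$ near zero. They vanish at zero and are bounded on $(0,1]$. They therefore have expansions in the powers $u^{2q/d}$, $1\le q\le Q$, with remainder $O(u^{2(Q+1)/d})$. Substituting these in (6) gives (5). Taylor's formula also gives
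$$
\bar b(x,u)=\Big(\frac{u}{\omega p(x)}\Big)^{2/d}\frac{\operatorname{div}(p^2\nabla f)(x)}{2(d+2)p(x)^2}+O(u^{4/d}), \tag{7}
$$
so $G_1=0$ and $G_2=\beta$.

Suppose that $G(u)=0$ for some $u>0$. Then $\bar b(\cdot,u)\equiv0$ by continuity, so $f$ is constant on a ball around each of its maximisers. The set of maximisers is then open and closed, which makes $f$ constant. Thus the continuous function $G$ is positive on $(0,1]$, and $G(u)\asymp u^\alpha$. The last claim follows from (6). ∎

**Lemma 2.** *Fix $Q\ge5(d+4)$. There are real numbers $\kappa_n\sim K$ with the following properties.*

*(a) For fixed $A$, uniformly in $k\in I_A$,*
$$
R_n(k)=\tilde R_n(\kappa_n)+\frac{\sigma^2\lambda_n(k)}{2K^3}(k-\kappa_n)^2+O(n^{-10}),
$$
*where $\lambda_n(k)\asymp1$, and $\lambda_n(k)\to1+\alpha$ whenever $k/K\to1$.*

*(b) We have $|k_n^*-\kappa_n|\le\frac12+o(1)$ and $\kappa_{n+1}-\kappa_n\sim\frac{\alpha}{1+\alpha}\frac Kn$.*

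*(c) Every selector with $|k_n-\kappa_n|\le\frac12+o_P(1)$ is exact.*

*Proof.* Formula (5) is holomorphic in $k$ and $m$ when both have positive real part. Stirling's formula and (2) give
$$
\Phi_n(z,v):=\frac K{\sigma^2}\big(\tilde R_{nv}(Kz)-\sigma^2\big)\ \longrightarrow\ \Phi(z,v):=\frac1z+\frac{z^\alpha v^{-\alpha}}{\alpha},
$$
locally uniformly for $\operatorname{Re}z,\operatorname{Re}v>0$. By Cauchy's formula, all derivatives converge as well.

For real $v>0$, the function $\partial_z\Phi(\cdot,v)$ has one positive zero, $z=v^{\alpha/(1+\alpha)}$, and this zero is simple. So for large $n$ and $v$ near $1$, the function $\partial_z\Phi_n(\cdot,v)$ has a unique zero $z_n(v)$ in $[1/2,2]$. By the implicit function theorem, $z_n$ converges to $v^{\alpha/(1+\alpha)}$ together with its derivative. Set $\kappa_n:=K_nz_n(1)$. Uniqueness gives $\kappa_{n+1}=K_nz_n(1+1/n)$, which proves the second part of (b).

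The function $\Phi(\cdot,1)$ has a unique minimum at $1$, with second derivative $1+\alpha$. Convergence in $C^2$ on $[1/A,A]$ gives (a), since the remainder in Lemma 1 is $O(n^{-10})$ on $I_A$.

Outside $I_A$ we have $\mathcal E(k)\ge cA^{\min(1,\alpha)}/K$, with $c$ independent of $A$. So Lemma 1 gives $k_n^*\in I_A$ for a large fixed $A$. Now compare $k_n^*$ in (a) with an integer nearest to $\kappa_n$. This shows first that $k_n^*-\kappa_n$ is bounded, and then that $|k_n^*-\kappa_n|\le\frac12+o(1)$.

For (c), fix $\delta>0$. As $n$ runs through $[N,2N]$, the sequence $\kappa_n$ crosses an interval of length $O(K_N)$ in steps of order $K_N/N$. It is therefore within $\delta$ of $\mathbb Z+\frac12$ for at most $C(K_N+\delta N)$ of these $n$. Such sample sizes have upper density $O(\delta)$. Along the others, $k_n^*$ is eventually the integer nearest to $\kappa_n$, and so is $k_n$ with probability tending to one. Let $\delta\to0$. ∎

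### 3.2 Isolating the Random Walk

Write $X\prec Y$, or $X=O_\prec(Y)$, if for all $\eta,D>0$ we have $\mathbb P(|X|>n^\eta Y)\le n^{-D}$ for large $n$, uniformly in the indices involved. There are only polynomially many indices, so these bounds hold simultaneously over them.

For a deterministic matrix $J$, a deterministic vector $v$ and $q\ge2$, Whittle (1960) gives
$$
\|\varepsilon^\top J\varepsilon-\sigma^2\operatorname{tr}J\|_{L^q}\le C_q\|J\|_F,\qquad \|v^\top\varepsilon\|_{L^q}\le C_q\|v\|, \tag{8}
$$
where $\|\cdot\|_F$ is the Frobenius norm. By conditioning and Markov's inequality, the two forms are $O_\prec(\|J\|_F)$ and $O_\prec(\|v\|)$ also when $J$ and $v$ depend on the inputs.

Let $N_{k,l}(i):=\#\{i'\ne i:k<r(i',i)\le l\}$. This is the $i$-th column sum of $P_l-P_k$.

**Lemma 3.** *Uniformly in $i\le n$ and $j,k\le n-1$, the following hold.*

*(a) $nF(x_i,x_{i(j)})-j\prec\sqrt j$, and $N_{0,k}(i)\prec k$.*

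*(b) $b_k(i)\prec\sqrt{\mathcal E(k)}$, and $\|b_k\|^2/n-G(k/n)\prec h\,\mathcal E(k)$.*

*(c) If $k<l$ lie in $I_A$ and $\Delta=l-k$, then*
$$
N_{k,l}(i)\prec\Delta+Kh,\qquad b_l(i)-b_k(i)\prec\frac{h\sqrt\Delta}{K}+\frac{\Delta}{K^{3/2}} .
$$

*Proof.* (a) The variable $F(x_i,x_{i(j)})$ is the $j$-th order statistic of $n-1$ uniforms, so binomial tail bounds give the first claim. The balls defining $F(x,z)$ and $F(z,x)$ are translates of each other. Hence
$$
F(z,x)\le CF(x,z),\qquad |F(z,x)-F(x,z)|\le C|x-z|^{d+1}. \tag{9}
$$
By the first claim and the first inequality, $r(i',i)\le k$ forces $r(i,i')\prec k$. The ranks $r(i,i')$ are distinct for distinct $i'$, so $N_{0,k}(i)\prec k$.

(b) Let $U:=F(x_i,x_{i(k+1)})$, with $U=1$ if $k=n-1$. Hoeffding's inequality, applied given $x_i$ and $U$, yields $b_k(i)-\bar b(x_i,U)\prec(k/n)^{1/d}k^{-1/2}$. For $u<u'$, splitting $B(x,u')$ into $B(x,u)$ and an annulus shows that
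$$
|\bar b(x,u')-\bar b(x,u)|\le C(u')^{1/d}\,\frac{u'-u}{u'} .
$$
Together with (a), this gives
$$
b_k(i)-\bar b(x_i,k/n)\prec(k/n)^{1/d}k^{-1/2}\le Ch\sqrt{\mathcal E(k)} .
$$
The last inequality is immediate for $k\le K$. For $k\ge K$, use $(k/n)^{2/d}k^{-1/2}\le\mathcal E(k)$ and $k^{-1/2}\le Ch^2$.

By (7), the i.i.d. variables $\bar b(x_i,k/n)^2$ are at most $C\mathcal E(k)$. Their average is therefore $G(k/n)+O_\prec(n^{-1/2}\mathcal E(k))$. Since $n^{-1/2}\le Ch$, both claims follow.

(c) If $r(i',i)\le AK$, then $|x_i-x_{i'}|\prec h$. By (a), (9) and (2),
$$
r(i,i')-r(i',i)\prec\sqrt K+nh^{d+1}\asymp Kh .
$$
Distinctness of the ranks gives the bound on $N_{k,l}(i)$.

Given $x_i$ and its distances to the other inputs, those inputs are independent. One at distance $s<1/2$ has a density proportional to $p$ on the sphere of radius $s$. So its value of $f-f(x_i)$ is $O(s)$, with conditional mean $O(s^2)$. Hoeffding's inequality gives
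$$
lb_l(i)-kb_k(i)\prec h\sqrt\Delta+h^2\Delta .
$$
The left side equals $l(b_l(i)-b_k(i))+\Delta b_k(i)$. The claim follows because $b_k(i)\prec K^{-1/2}\asymp h^2$. ∎

**Lemma 4.** *Fix $A$. Let $\xi_i$ be computed, by the same rule for every $i$, from $x_i$, the ordered list of its $\lceil AK\rceil$ nearest neighbours, and the corresponding lists of those neighbours. Suppose that $|\xi_i|\le C$ and $\xi_i\prec s$, where $s\ge n^{-2}$ is deterministic. Then*
$$
\frac1n\sum_i(\xi_i-\mathbb E\xi_i)\prec s\sqrt{K/n}.
$$

*Proof.* Fix a small $\eta>0$ and put $h':=n^{\eta/d}h$. Replace $\xi_i$ by zero unless $|\xi_i|\le n^\eta s$ and each list involved lies within distance $h'$ of its owner. The truncated variable depends only on points within $2h'$ of $x_i$. It is defined for a sample of any size, being zero if there are too few points.

Partition the torus into at most $n/K$ equal cubes with side between $2h'$ and $4h'$. For each cube, sum the truncated variables over its points, and replace the sum by zero if the cube has more than $n^{2\eta}K$ points. Each cube sum is bounded by $n^{3\eta}Ks$. Their total equals $\sum_i\xi_i$ outside an event of probability $O(n^{-D})$, for every $D$.

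Suppose first that the inputs form a Poisson process of intensity $n\mu$. A cube sum depends only on its own cube and the adjacent ones. So the cube sums split into at most $5^d$ families of independent variables. By Hoeffding's inequality, their total is within $n^{4\eta}s\sqrt{nK}$ of a deterministic number, except with probability $C\exp(-cn^{2\eta})$.

Conditioning the process to have $n$ points gives our model, and multiplies this probability by at most $C\sqrt n$. Since $|\sum_i\xi_i|\le Cn$, the mean of $\sum_i\xi_i$ is then within $2n^{4\eta}s\sqrt{nK}$ of the same number. As $\eta$ is arbitrary, the claim follows. ∎

**Lemma 5.** *(a) For a large fixed $A$, we have $\mathbb P(\hat k_n\in I_A)\to1$.*

*(b) For fixed $A$, uniformly over distinct $k,l\in I_A$, with $\Delta=|l-k|$,*
$$
\mathrm{LOOCV}(l)-\mathrm{LOOCV}(k)=R_{n-1}(l)-R_{n-1}(k)-\frac{2(S_l-S_k)}{nl}+O_\prec(e_\Delta),
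$$
*where $e_\Delta^2:=\dfrac{\Delta}{nK^2}\Big(\dfrac\Delta K+h\Big)$.*

*Proof.* For a matrix with nonnegative entries, the squared Frobenius norm is at most the largest entry times the sum of the entries. We use this repeatedly.

(a) By Lemma 3(a), the column sums of $W_k$ are $O_\prec(1)$. The entries of $W_k^\top W_k$ are thus $O_\prec(1/k)$, and they sum to $n$. Also $\|P_k\|_F^2=nk$. So (8) and Lemma 3(b) show that each of $S_k/(nk)$, $T_1(k)$ and $T_2(k)$ is
$$
O_\prec\big(\sqrt{\mathcal E(k)/n}\big)=O_\prec\big(\mathcal E(k)\sqrt{K/n}\big).
$$
Moreover, $R_{n-1}(k)-\sigma^2+T_3(k)=\sigma^2/k+\|b_k\|^2/n$. By (4) and Lemma 3(b), uniformly in $k$,
$$
\mathrm{LOOCV}(k)-\|\varepsilon\|^2/n=\sigma^2/k+G(k/n)+o_P(\mathcal E(k)).
$$
The main term is of order $\mathcal E(k)$ by Lemma 1. The claim now follows as it did for $k_n^*$.

(b) First,
$$
\frac{S_l}{nl}-\frac{S_k}{nk}=\frac{S_l-S_k}{nl}-\frac{(l-k)S_k}{nkl},
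$$
and the last term is $O_\prec(e_\Delta)$ because $S_k\prec\sqrt{nK}$. It remains to bound the increments of $T_1,T_2,T_3$. We may take $k<l$. With $P:=P_l-P_k$, we have $W_l-W_k=(P-\Delta W_k)/l$.

The increment of $T_1$ is $(\varepsilon^\top J\varepsilon-\sigma^2\operatorname{tr}J)/n$, where
$$
J=W_l^\top(W_l-W_k)+(W_l-W_k)^\top W_k .
$$
Let $m\in\{k,l\}$. By Lemma 3(c), the entries of $W_m^\top P$ are $O_\prec(\Delta/K+h)$, and they sum to $n\Delta$. The entries of $W_m^\top W_k$ are $O_\prec(1/K)$, and they sum to $n$. Hence $\|J\|_F\prec ne_\Delta$, and (8) applies.

The increment of $T_2$ is $2v^\top\varepsilon/n$, where
$$
v=(W_l-I)^\top(b_l-b_k)+(W_l-W_k)^\top b_k .
$$
By Lemma 3,
$$
v_i\prec \frac{h\sqrt\Delta}{K}+\frac{\Delta+N_{k,l}(i)}{K^{3/2}} .
$$
Since $\sum_iN_{k,l}(i)=n\Delta$, we have $\sum_iN_{k,l}(i)^2\prec n\Delta(\Delta+Kh)$. Hence $\|v\|\prec ne_\Delta$, and (8) applies again.

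For $T_3$, apply Lemma 4 to $\xi_i=b_l(i)^2-b_k(i)^2$. By Lemma 3 we may take $s=K^{-1/2}(h\sqrt\Delta/K+\Delta K^{-3/2})$, and then $s\sqrt{K/n}\le Ce_\Delta$. ∎

Lemma 5 shows that, over distances $\Delta=o(K)$, the walk $S_k$ carries the leading fluctuation of the score.

### 3.3 Mutual Neighbours

Each product $\varepsilon_i\varepsilon_{i'}$ enters the walk twice, at the times $r(i,i')$ and $r(i',i)$. The limit of the walk therefore depends on how the gap between these times compares with $w$. For fixed $k$, mutual neighbours affect the variance of two-sample statistics in a similar way (Schilling, 1986; Henze, 1988).

Let $\gamma$ be the fraction of the unit ball of $\mathbb R^d$ lying outside its translate by a unit vector. Draw $x$ from $\mu$ and, independently, $\theta$ uniformly from the unit sphere. Define $V\in\mathbb R\cup\{\infty\}$ by the following table.

| $d$ | $V$ if $\nabla p(x)\ne0$ | $V$ if $\nabla p(x)=0$ |
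|---|---|---|
| $1,2$ | $0$ | $0$ |
| $3$ | $(\omega p(x))^{-1/3}\,\theta\cdot\nabla\log p(x)$ | $0$ |
| $4,5$ | $\infty$ | $0$ |
| $6$ | $\infty$ | an independent $\mathcal N(0,4\gamma\beta/(3\sigma^2))$ variable |
| $\ge7$ | $\infty$ | $\infty$ |

**Lemma 6.** *If $j\sim K$, then $(r(1(j),1)-j)/w$ converges in law to $V$ in the one-point compactification of $\mathbb R$.*

*Proof.* Condition on $x_1=x$ and write $x_{1(j)}=x+s\theta$, with $|\theta|=1$. Let $B$ and $B'$ be the balls of radius $s$ around $x$ and $x+s\theta$, with masses $u$ and $u'$. Then $u$ has the $\mathrm{Beta}(j,n-j)$ law, so $s/h\to(\omega p(x))^{-1/d}$ in probability. The direction $\theta$ is asymptotically uniform, and $\gamma_n:=\mu(B\setminus B')/u\to\gamma$ in probability.

Given both points, $j-1$ other inputs are i.i.d. inside $B$ and $n-1-j$ are i.i.d. outside it. So $r(1(j),1)-j=\nu'-\nu$, where
$$
\nu\sim\mathrm{Bin}(j-1,\gamma_n),\qquad \nu'\sim\mathrm{Bin}\Big(n-1-j,\frac{\gamma_nu+u'-u}{1-u}\Big)
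$$
are conditionally independent. The conditional mean of $\nu'-\nu$ is
$$
\frac{(n-1-j)(u'-u)}{1-u}+\gamma_n\frac{(n-2)u-(j-1)}{1-u}.
$$
Divide the second term, and the conditionally centred $\nu$ and $\nu'$, by $\sqrt K$. By the beta and binomial central limit theorems, they converge to independent centred normals with variances $\gamma^2$, $\gamma(1-\gamma)$ and $\gamma$. Therefore
$$
r(1(j),1)-j=(1+o_P(1))\,n(u'-u)+\sqrt K\,\zeta_n,\qquad \zeta_n\Rightarrow\mathcal N(0,2\gamma).
$$

Taylor's formula gives
$$
n(u'-u)=Kh\big\{(\omega p(x))^{-1/d}\theta\cdot\nabla\log p(x)+o_P(1)\big\}.
$$
If $\nabla p(x)\neq0$, this term dominates, because $\sqrt K\asymp Kh^2$. The Hessian of $p$ vanishes at almost every point of $\{\nabla p=0\}$. At such a point, $n(u'-u)=O_P(Kh^3)=o_P(\sqrt K)$.

Finally, (2) gives $Kh/w=h^{1-d/3}$ and $K/w^2=(\alpha\beta/\sigma^2)h^{4-2d/3}$. The table follows on integrating over $x$. ∎

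Let $k_0$ be an integer nearest to $\kappa_n$. Define
$$
Z_n(t):=\frac{S_{k_0+tw}-S_{k_0}}{\sigma^2\sqrt{nw}}
$$
when $k_0+tw\in\{1,\dots,n-1\}$. Interpolate linearly between these points, and keep $Z_n$ constant beyond them.

**Lemma 7.** *For every $a>0$, we have $\mathbb E\sup_{|t|\le a}|Z_n(t)|^4\le Ca^2$. If $d\le11$, then $Z_n$ converges in law, for the topology of locally uniform convergence, to a continuous centred Gaussian process $Z$ with $Z(0)=0$ and*
$$
\operatorname{Var}(Z(t)-Z(s))=|t-s|+\mathbb E\big(|t-s|-|V|\big)_+ . \tag{10}
$$

*Proof.* Since $\|P_l-P_k\|_F^2=n|l-k|$, inequality (8) gives $\mathbb E|Z_n(t)-Z_n(s)|^4\le C|t-s|^2$. Chaining yields the maximal inequality and tightness (van der Vaart and Wellner, 1996, Theorem 2.2.4).

Let $d\le11$, so that $w\to\infty$. Up to an error of $O(w^{-1/2})$ in $L^2$, a finite linear combination of values of $Z_n$ equals $\varepsilon^\top J\varepsilon/(\sigma^2\sqrt{nw})$. Here $J$ has zero diagonal and
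$$
J_{ii'}=\psi\big((r(i,i')-k_0)/w\big)
$$
for a compactly supported step function $\psi$. Given the inputs, its variance is
$$
\frac1{nw}\sum_{i,i'}J_{ii'}^2+\frac1n\sum_i\xi_i,\qquad \xi_i:=\frac1w\sum_{i'}J_{ii'}J_{i'i}.
$$
The first term is a Riemann sum for $\int\psi^2$. By Lemma 4 with $s=1$, the second is $\mathbb E\xi_1+o_P(1)$, and
$$
\mathbb E\xi_1=\frac1w\sum_j\psi\Big(\frac{j-k_0}{w}\Big)\,\mathbb E\,\psi\Big(\frac{r(1(j),1)-k_0}{w}\Big).
$$
Set $\psi(\infty):=0$. For all but countably many $t$, the variable $t+V$ almost surely avoids the jumps of $\psi$. So Lemma 6 and dominated convergence give $\mathbb E\xi_1\to\int\psi(t)\,\mathbb E\psi(t+V)\,dt$. Taking $\psi$ to be the indicator of an interval gives (10).

For normality, we use the following consequence of de Jong (1987, Theorem 5.2). For deterministic matrices $J$ with zero diagonal, the standardised form $\varepsilon^\top J\varepsilon$ is asymptotically normal if $\|J\|_{\rm op}^2/\operatorname{Var}(\varepsilon^\top J\varepsilon)\to0$.

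Now $\|J\|_{\rm op}^2$ is at most the largest absolute row sum times the largest absolute column sum. By Lemma 3(a), $\|J\|_{\rm op}^2/(nw)\prec K/n$. So the theorem applies, conditionally on the inputs, whenever the limiting variance is positive. If that variance is zero, convergence to zero is immediate. ∎

### 3.4 The Selected Number of Neighbours

Let $\mathbb B$ be a standard two-sided Brownian motion. The law of $\mathcal C:=\operatorname{argmin}_t\{t^2-\mathbb B(t)\}$ is Chernoff's distribution.

**Theorem 1.** *Under Assumption 1, the following hold.*

*(a) If $d\le11$, then*
$$
\frac{\hat k_n-k_n^*}{w}\ \Rightarrow\ T:=\operatorname*{argmin}_{t\in\mathbb R}\Big\{\frac{d+4}{4d}\,t^2-Z(t)\Big\}.
$$
*If also $d\notin\{3,6\}$, then $T$ has the law of*
$$
\Big(\frac{16d^2(1+\rho)}{(d+4)^2}\Big)^{1/3}\mathcal C,\qquad
\rho:=\begin{cases}1,&d=1,2,\\ \mu(\nabla p=0),&d=4,5,\\ 0,&7\le d\le11.\end{cases}
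$$

*(b) If $d=12$, then $\hat k_n-k_n^*=O_P(1)$, and $\limsup_n\mathbb P(\hat k_n=k_n^*+j)<1$ for every fixed integer $j$.*

*(c) If $d\ge13$, then $\hat k_n$ is exact, and $\mathbb P(|\hat k_n-k_n^*|\le1)\to1$.*

*Proof.* Fix $A$ as in Lemma 5(a). By Lemma 2(b), $\kappa_{n-1}=\kappa_n+o(1)$ and $k_0-k_n^*=O(1)$.

Suppose first that $d\le12$, so that $w\ge c$. For $l=k_0+tw\in I_A$, put
$$
L_n(t):=\frac{K^3}{\sigma^2w^2}\big(\mathrm{LOOCV}(l)-\mathrm{LOOCV}(k_0)\big).
$$
Since $w^{3/2}=K^2/\sqrt n$, the remainder of Lemma 5(b) becomes $O_\prec(|t|\sqrt{w/K}+\sqrt{|t|h})$ on this scale. Both $w/K$ and $h$ decay as powers of $n$. So Lemmas 2(a) and 5(b) give, uniformly in $t$,
$$
L_n(t)=\frac{\lambda_{n-1}(l)}2\big(t+O(w^{-1})\big)^2+O(w^{-2})-\frac{2K}{l}Z_n(t)+o_P(1)(1+t^2). \tag{11}
$$
In particular, with probability tending to one, $L_n(t)\ge ct^2-C-C|Z_n(t)|$ for all such $t$. Applying Lemma 7 on the shells $2^ja\le|t|\le2^{j+1}a$ gives, for every $\delta>0$,
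$$
\mathbb P\Big(\sup_{|t|\ge a}\frac{|Z_n(t)|}{t^2}>\delta\Big)\le C\delta^{-4}a^{-6}.
$$
The minimum of $L_n$ is at most $L_n(0)=0$. Hence $\hat k_n-k_0=O_P(w)$.

(a) Here $w\to\infty$. By (11) and Lemma 7, the linear interpolation of $L_n$ converges in law, locally uniformly, to $(1+\alpha)t^2/2-2Z(t)$. The shell bound also holds for $Z$, so this limit tends to infinity with $|t|$. A continuous Gaussian process on $\mathbb R$ whose increments all have positive variance almost surely has at most one minimiser (Kim and Pollard, 1990, Lemma 2.6). Tightness of the minimisers, locally uniform convergence and uniqueness together imply convergence of the minimisers (van der Vaart and Wellner, 1996, Theorem 3.2.2). This proves the first claim.

If $d\notin\{3,6\}$, then $V=0$ with probability $\rho$ and $V=\infty$ otherwise. By (10), $Z$ has the law of $\sqrt{1+\rho}\,\mathbb B$. By Brownian scaling, the minimiser of $at^2-b\,\mathbb B(t)$ has the law of $(b/a)^{2/3}\mathcal C$. This gives the stated constant.

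(b) Here $w$ is constant, so the first claim is already proved. For $k=k_n^*+j$, Lemmas 2(a) and 5(b) give
$$
K^3\big(\mathrm{LOOCV}(k+1)-\mathrm{LOOCV}(k)\big)=O(1)-2w^{3/2}\,\frac{S_{k+1}-S_k}{\sqrt n}+o_P(1),
$$
where the $O(1)$ term is deterministic. Given the inputs, $S_{k+1}-S_k$ has variance between $\sigma^4n$ and $2\sigma^4n$. Also $\|P_{k+1}-P_k\|_{\rm op}^2\prec K$, so de Jong's theorem applies. The displayed difference is therefore negative with probability bounded away from zero for large $n$. In that event, $\hat k_n\ne k$.

(c) Here $w$ decays as a power of $n$. By (8), $S_l-S_{k_0}\prec\sqrt{n|l-k_0|}$. So Lemma 5(b) gives, for $l\in I_A$,
$$
K^3\big(\mathrm{LOOCV}(l)-\mathrm{LOOCV}(k_0)\big)=K^3\big(R_{n-1}(l)-R_{n-1}(k_0)\big)+O_\prec\big(w^{3/2}\sqrt{|l-k_0|}\big).
$$
The left side is at most zero at $l=\hat k_n$. By Lemma 2(a),
$$
\lambda_{n-1}(\hat k_n)(\hat k_n-\kappa_{n-1})^2\le\frac{1+\alpha}{4}+o_P(1)\Big(1+\sqrt{|\hat k_n-k_0|}\Big).
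$$
This shows first that $\hat k_n-\kappa_n=O_P(1)$, and then that $|\hat k_n-\kappa_n|\le\frac12+o_P(1)$. Both claims follow from Lemma 2(b) and (c). ∎

**Corollary 1.** *The LOOCV choice $\hat k_n$ is exact if and only if $d\ge13$. The GCV choice $\hat k_n+1$ is not exact for any $d$. For $d\le11$,*
$$
\Big(\frac nK\Big)^{2/3}\,\frac{R_n(\hat k_n)-R_n(k_n^*)}{R_n(k_n^*)-\sigma^2}\ \Rightarrow\ \frac2d\,T^2 .
$$

*Proof.* For $d\le11$, we have $T\ne0$ whenever $Z(1)>(d+4)/(4d)$. This event has positive probability and $w\to\infty$, so neither choice is exact. For $d\ge12$, use Theorem 1(b) and (c). The limit follows from Theorem 1(a), Lemma 2(a) and $R_n(k_n^*)-\sigma^2\sim\sigma^2(1+1/\alpha)/K$. ∎

Thus the shift by one in (3) is lost in the noise up to dimension $11$. From dimension $13$ on, it separates the right answer from a wrong one.

## 4 Fast Computation of the Optimal $k$

We now show that the data determine $k_n^*$ more accurately than LOOCV does. All the coefficients in (5) already appear in the risks of $1$-NN and $2$-NN regression. These risks can be estimated on many small blocks of the data, and the result can be extrapolated to sample size $n$.

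The ingredients have precedents. Cross-validation on blocks is due to Marron (1987), and Snapp and Xu (1996) fitted a finite-sample expansion of the nearest neighbour risk to estimate the Bayes risk. Root-$n$ bandwidth selectors are known in kernel density estimation (Hall et al., 1991).

Fix $\eta\in(0,1/2)$, and put $m:=\lceil n^{\eta/(1+\alpha)}\rceil$ and $Q:=\lceil5(d+4)/\eta\rceil$. Define $\tilde k_n$ in four steps.

1. For $j=0,\dots,Q$, split the data into as many disjoint blocks of size $2^jm+1$ as possible. For $k=1,2$, let $\bar L_{k,j}$ be the average over these blocks of the score (3).
2. For $k=1,2$, solve the linear system
$$
\bar L_{k,j}=\sum_{q=0}^Q\hat c_{k,q}\,M_q(k,2^jm),\qquad j=0,\dots,Q.
$$
3. Set $\hat\sigma^2:=\hat c_{1,0}/2$, $\hat H_q:=\hat c_{1,q}$, $\hat G_1:=0$, and $\hat G_q:=2\hat c_{2,q}-\hat c_{1,q}$ for $q\ge2$. Substitute these in (5), at sample size $n$, to get $\hat R(k)$. Substitute $\hat\sigma^2$ and $\hat\beta:=\hat G_2$ in (1) to get $\hat K$.
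4. Let $\tilde k_n$ minimise $\hat R$ over the integers in $[\hat K/2,2\hat K]\cap[1,n]$.

If any step is undefined, set $\tilde k_n:=1$. By (3), the procedure uses only training errors of $2$-NN and $3$-NN regression. It takes $O(n^{1+\eta})$ arithmetic operations, even with brute-force neighbour search.

**Theorem 2.** *Under Assumption 1, $\tilde k_n-k_n^*=O_P(1+Kn^{\eta-1/2})$. If $d\ge5$ and $\eta<1/18$, then $\tilde k_n$ is exact.*

*Proof.* Each leave-one-out residual has a bounded fourth moment, so each block score has a bounded variance. The blocks in one split are independent. With $\delta:=\sqrt{m/n}$, we get $\bar L_{k,j}=R_{2^jm}(k)+O_P(\delta)$. By the choice of $Q$, the remainder in Lemma 1 is also $O(\delta)$.

Multiply column $q$ of the linear system by $m^{2q/d}$. Its entries then converge to
$$
\frac{\Gamma(k+1+2q/d)}{\Gamma(k+1)}\,2^{-2qj/d}.
$$
This is an invertible Vandermonde matrix with rescaled columns. Comparing with (5) at $k=1,2$, we obtain $\hat\sigma^2-\sigma^2=O_P(\delta)$, and the errors in $\hat G_q$ and $\hat H_q$ are $O_P(\delta m^{2q/d})$.

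Put $\hat\Phi_n(z):=K(\hat R(Kz)-\hat\sigma^2)/\sigma^2$. We have $mK/n\to0$ and $\hat G_1=G_1$. So, locally uniformly in $\operatorname{Re}z>0$,
$$
\hat\Phi_n(z)-\Phi_n(z,1)=O_P\big(\delta+K\delta(mK/n)^\alpha\big)=O_P(\delta m^\alpha)=O_P(n^{\eta-1/2}).
$$
Cauchy's formula gives the same bound for the derivatives. Also $\hat K/K\to1$ in probability.

Since $\partial_z^2\Phi(1,1)>0$, the minimiser $\hat\kappa$ of $\hat R$ on the real interval $[\hat K/2,2\hat K]$ satisfies $\hat\kappa-\kappa_n=O_P(Kn^{\eta-1/2})$. The quadratic expansion in the proof of Lemma 2, applied to $\hat\Phi_n$, gives $|\tilde k_n-\hat\kappa|\le\frac12+o_P(1)$. The first claim follows from Lemma 2(b).

If $d\ge5$, then $K=O(n^{4/9})$. So $Kn^{\eta-1/2}\to0$ for $\eta<1/18$, and Lemma 2(c) applies. ∎

The next result shows that this rate is optimal up to the factor $n^\eta$, and that the condition $d\ge5$ is necessary.

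**Theorem 3.** *Let $d\le4$, and fix $p$ and $f$. Write $\mathbb P_v$ and $k_n^*(v)$ for the law of the data and the optimal $k$ under $\mathcal N(0,v)$ noise. Put $a_n:=n^{4/(d+4)-1/2}\asymp K/\sqrt n$. There is $c>0$ such that every selector, even one that knows $p$ and $f$, satisfies*
$$
\liminf_{n\to\infty}\int_1^2\mathbb P_v\big(|k_n-k_n^*(v)|>a_n\big)\,dv\ge c .
$$
*In particular, no selector is exact for all $v\in[1,2]$.*

*Proof.* Fix $v\in[1,2]$ and $L>0$, and put $v_n:=v+L/\sqrt n$. Changing the variance from $v$ to $v_n$ changes the risk by $(v_n-v)(1+1/k)$. Up to a constant, this adds $L/(v\sqrt n\,z)$ to $\Phi_n(z,1)$. The proof of Lemma 2 applies to the perturbed function, and its critical point moves by
$$
\frac{(1+o(1))L}{(1+\alpha)v\sqrt n}.
$$
Hence $k_n^*(v_n)-k_n^*(v)\ge c'La_n-2$ for large $n$, where $c'>0$ does not depend on $v$ or $L$. Since $a_n\ge1$, we can fix $L$ so that this difference exceeds $2a_n$.

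The Kullback–Leibler divergence of $\mathbb P_{v_n}$ from $\mathbb P_v$ is at most $L^2/4$. So the two error probabilities of any test between them sum to at least $\frac12e^{-L^2/4}$ (Tsybakov, 2009, Lemma 2.6). Writing $\pi_n(v)$ for the integrand in the theorem, we get
$$
\pi_n(v)+\pi_n(v+L/\sqrt n)\ge\tfrac12e^{-L^2/4}
$$
for large $n$. Integrating over $v$ and using Fatou's lemma proves the bound, with $c=\frac14e^{-L^2/4}$.

If a selector were exact for every $v$, dominated convergence would give $N^{-1}\sum_{n\le N}\int_1^2\pi_n(v)\,dv\to0$. This contradicts the bound. ∎

## 5 Discussion on the Smoothness Condition

Assumption 1 serves two purposes. It gives the risk curve a regular minimum, and it fixes the squared bias at order $(k/n)^{4/d}$. The threshold for LOOCV is where the resulting $K$ crosses $n^{1/4}$, and the threshold for arbitrary selectors is where it crosses $n^{1/2}$.

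The absence of a boundary matters here. On a domain with a boundary, the squared bias typically has order $(k/n)^{3/d}$. The same balance then suggests that the critical dimension for LOOCV moves from $12$ to $9$. We have not proved this.

The results are asymptotic, and convergence near the threshold is slow: for $d=13$, the scale $w$ decays as $n^{-1/51}$. The selector of Section 4 solves large Vandermonde systems. It establishes what is attainable, and we make no claim about its behaviour on small samples. Finally, our target minimises the risk averaged over training sets. The random minimiser of the risk given $D_n$ is a different target, which we do not treat.

## 6 Conclusions

The identity linking LOOCV for $k$ neighbours to the training error for $k+1$ neighbours raises the question of whether $k$ can be selected to within less than one. For smooth problems on the torus, LOOCV achieves this precisely when $d\ge13$. For $d\le11$, its error follows a cube-root law determined by the ranks that pairs of inputs assign to each other. For $5\le d\le12$, the optimal integer can be recovered from the data although LOOCV misses it. Domains with a boundary and inputs with ties are natural next cases.
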